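# Control Barrier Functions for Smooth Systems from Finite-Horizon Predictions Without a Terminal Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiltz, Tan and Dimarogonas construct a time-invariant Control Barrier Function (CBF) from finite-horizon predictions. They need a known subset of a control-invariant set, its reachability within the horizon, and Lipschitz continuity of the resulting value function. For dynamics with a bounded Lipschitz Jacobian and a compact input set, we give a construction that needs none of these three hypotheses. Each prediction ends in an approximate loop, whose gap is weighed against a controllability margin computed along the prediction. The optimal value is a Lipschitz CBF for every horizon, although its safe set may be empty. Under a rank condition, the sets on which it is positive exhaust exactly the robustly viable states. If the constraint set is compact and the linearizations are uniformly controllable, a horizon of order $\varepsilon^{-n}$ in dimension $n$ covers all states that are viable with state and input margin $\varepsilon$. For $n\ge2$, this order is worst-case optimal among methods that see the constraint only along safe predictions.

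## I. Introduction

A Control Barrier Function (CBF) reduces safety over an infinite horizon to a pointwise condition on the input [3], [4]. We study its construction for a system

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\tag{1}$$

with the state constraint

$$x\in\mathcal H:=\{x\mid h(x)\ge0\},\tag{2}$$

where $h$ is Lipschitz. The aim is a CBF whose zero-superlevel set is a large control-invariant part of $\mathcal H$.

Finite-horizon Hamilton-Jacobi value functions give time-dependent barriers [5]. Freezing their time argument leaves a residual in the barrier inequality [6]. Backup and predictive CBFs avoid this residual by using a known terminal invariant set [7], [8]. Recurrent CBFs replace invariance by a return property that has to be verified over a whole set [9].

The closest work is that of Wiltz, Tan and Dimarogonas [1]. They maximize the smallest value of $h$ over predictions that visit a set $\mathcal F$. By their main result [1, Thm. 3], the optimal value is a CBF if, besides a boundedness condition on $f$,

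- (H1) $\mathcal F$ is a known subset of a control-invariant set on which $h\ge\delta>0$;
- (H2) $\mathcal F$ can be reached within the horizon from every state in $\mathcal H$;
- (H3) the optimal value is Lipschitz in the initial state.

Wiltz and Dimarogonas [2, Thm. 6] extend the barrier inequality beyond the safe set, but keep all three hypotheses. In both works the safe set depends on the choice of $\mathcal F$.

In this paper, we modify the terminal part of the prediction problem so that (H1)–(H3) can be dropped. For compact $\mathcal U$ and dynamics with a bounded Lipschitz Jacobian, we prove the following.

1. For every horizon, the value of a finite-dimensional prediction problem is a Lipschitz CBF (Thm. 4). No invariant set or controllability is assumed.
2. Under a rank condition, the sets on which this CBF is positive increase to the set of robustly viable states as the horizon and the number of input pieces grow (Thm. 6). For bounded $C^\infty$ dynamics, the Lie-rank condition for interior inputs suffices after a time scaling (Cor. 7).
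3. For compact $\mathcal H$ and uniformly controllable linearizations, a horizon $O(\varepsilon^{-n})$ covers all states that are viable with margin $\varepsilon$ (Thm. 8). For $n\ge2$, no method that sees $h$ only along safe predictions has a better worst-case order (Thm. 10).

We require more smoothness of $f$ than [1], [2] do. As in [1], we prove the barrier inequality on the zero-superlevel set. The larger domains and time-varying constraints of [2] are not treated.

Ending a plan in a loop or at a freely chosen equilibrium is an established idea. It appears in motion planning [10], in Model Predictive Control (MPC) [11], and in implicit invariant sets of discrete-time linear systems [12]. The link between recurrence and periodic trajectories is classical in the theory of control sets [13]. We also use the iteration of Graves [14] and the principle of exact penalization [15]. Our contribution is a penalty that certifies its own exactness along each prediction, and the analysis of the resulting CBF.

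Sec. II collects preliminaries. Sec. III constructs the CBF, and Sec. IV bounds the horizon from both sides. Sec. V treats the vehicle model of [1], and Sec. VI concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{vol}$ for outer Lebesgue measure. The input margin is $g(u):=\operatorname{dist}(u,\mathbb R^m\setminus\mathcal U)$. Inputs are measurable and take values in $\mathcal U$. The solution of (1) from $x_0$ under the input $\boldsymbol u$ is $\varphi(t;x_0,\boldsymbol u)$.

## II. Preliminaries

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal U$ is compact and nonempty, and $h$ has Lipschitz constant $L_h\ge1$. The map $f$ is $C^1$ on $\mathbb R^n\times\mathbb R^m$. For some $L>0$, each of the Jacobians $f_x,f_u$ has norm at most $L$ and changes by at most $L(\|x-x'\|+\|u-u'\|)$ between $(x,u)$ and $(x',u')$.

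If $\mathcal H$ is compact, a locally Lipschitz Jacobian is enough. Indeed, cutting $f$ off outside a neighborhood of $\mathcal H\times\mathcal U$ changes no trajectory in $\mathcal H$.

### A. Control Barrier Functions

For a locally Lipschitz $b:\mathbb R^n\to\mathbb R$, let

$$db(x;v):=\liminf_{t\downarrow0}\frac{b(x+tv)-b(x)}{t}.$$

**Definition 1.** The function $b$ is a *CBF* if there is a class $\mathcal K$ function $\alpha$ such that

$$\sup_{u\in\mathcal U}db(x;f(x,u))\ge-\alpha(b(x))\quad\text{whenever } b(x)\ge0.$$

This is [1, Def. 1], with the one-sided derivative read as a lower Dini derivative as in [2]. A set is *control-invariant* if from each of its points some input keeps the state in the set. A state is *viable* if some input keeps its trajectory in $\mathcal H$ forever. The viable states form the *viability kernel*.

Along a trajectory, $b(x(t))$ is locally absolutely continuous with derivative $db(x(t);\dot x(t))$ almost everywhere. Hence, if $b(x(0))>0$, any input that keeps this derivative at least $-\lambda b$ yields $b(x(t))\ge e^{-\lambda t}b(x(0))>0$. We therefore measure the quality of a CBF by the set on which it is positive.

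### B. Piecewise Constant Inputs

A *maneuver* $c=((u_1,\tau_1),\dots,(u_N,\tau_N))$ applies the values $u_k\in\mathcal U$ for the durations $\tau_k\ge0$ in turn. Its duration is $|c|=\sum_k\tau_k$, and its endpoint from $y$ is $E(y,c):=\varphi(|c|;y,c)$. The maneuvers with $N$ pieces form the set $\mathcal W_N$. We regard $\mathcal W_N$ as a subset of $\mathcal W_{N+1}$ by repeating the last value with duration zero. Concatenation is written as juxtaposition.

We need a standard chattering estimate.

**Lemma 1.** Let $z$ be a trajectory on $[0,t_1]$ whose input $\bar u$ takes values in a compact set $\mathcal U'\subseteq\mathcal U$. Let $F$ bound $\|f\|$ along all trajectories of duration $t_1$ from $z(0)$, and let $\Delta=t_1/N$. Then there is $c\in\mathcal W_{(n+1)N}$ of duration $t_1$, with values in $\mathcal U'$ and pieces no longer than $\Delta$, such that

$$\|\varphi(t;z(0),c)-z(t)\|\le2Fe^{Lt_1}\Delta\quad\text{on }[0,t_1].$$

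*Proof.* The mean of $f(z(k\Delta),\bar u(t))$ over $[k\Delta,(k+1)\Delta]$ lies in the convex hull of $f(z(k\Delta),\mathcal U')$. By Carathéodory's theorem, $n+1$ constant pieces produce the same mean. With these pieces, the errors $e_k$ at the times $k\Delta$ satisfy $e_0=0$ and

$$e_{k+1}\le(1+L\Delta)e_k+2LF\Delta^2.$$

Thus $e_k\le2F\Delta(e^{Lt_1}-1)$. Between grid times, the error grows by at most $2F\Delta$. ∎

## III. CBF Construction

### A. Problem Setting

The function constructed in [1] is

$$H_T^{\mathcal F}(x_0):=\sup\Big\{\min_{t\in[0,T]}h(\varphi(t;x_0,\boldsymbol u))\ \Big|\ \varphi(\vartheta;x_0,\boldsymbol u)\in\mathcal F\text{ for some }\vartheta\in[0,T]\Big\}.\tag{3}$$

Even for linear dynamics, (H3) does not follow from (H1) and (H2).

**Example 1.** Let $\dot x=u$ with $|u|\le1$, and let $h(x)=\min\{1,|x-1|\}-\frac12$. With $\mathcal F=(-\infty,0]\cup[4,\infty)$ and $T=2$, both (H1) and (H2) hold. Moving right gives $H_T^{\mathcal F}(2)=\frac12$. From $x\in[\frac32,2)$, only the left part of $\mathcal F$ can be reached in time, so $H_T^{\mathcal F}(x)=-\frac12$. Thus $H_T^{\mathcal F}$ is discontinuous.

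A safe prediction that returns to one of its own states can be continued forever, so it needs no set $\mathcal F$. Imposing this return as a hard constraint can again destroy continuity. We therefore allow a gap and measure how large a gap the prediction can repair.

### B. Closing Margin

Fix a design parameter $\sigma>0$ and constants

$$\ell:=L_he^{2L\sigma},\qquad\kappa\ge4\ell.\tag{4}$$

Let $c\in\mathcal W_N$ with $|c|\le\sigma$. Along its trajectory from $y$, put $A(t)=f_x$ and $B(t)=f_u$, and let $\Phi$ be the transition matrix of $A$. The derivative of $E(y,c)$ with respect to the input values is $G(y,c)=[G_1,\dots,G_N]$, where

$$G_k=\int_{I_k}\Phi(|c|,t)B(t)\,dt$$

and $I_k$ is the $k$-th piece. We equip tuples of input values with the norm $\max_k\|u_k\|$, and $G$ with the induced norm. Define

$$s(y,c):=\min\Big\{1,\ \min_{\|p\|=1}\sum_k\|G_k^\top p\|\Big\},\tag{5a}$$

$$\mu(y,c):=\max\Big\{0,\ \min\big\{s(y,c),\ \min_{t\in[0,|c|]}h(\varphi(t;y,c)),\ \min_kg(u_k)\big\}\Big\},\tag{5b}$$

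$$\nu(y,c):=s(y,c)\,\mu(y,c).\tag{5c}$$

We call $\nu$ the *closing margin*. It is continuous in $(y,c)$, and $0\le\nu\le\mu\le s\le1$. If $\nu>0$, then $h\ge\nu$ along the maneuver.

The sum in (5a) is the support function of the image of the unit ball under $G$. This image therefore contains the Euclidean ball of radius $s$.

**Lemma 2.** Let $c,c'$ have the same durations, with $|c|\le\sigma$, and let $D=\|y-y'\|+\max_k\|u_k-u_k'\|$. Then each of $G$, $s$ and $\mu$ differs by at most $\ell D$ between $(y,c)$ and $(y',c')$.

*Proof.* By Gronwall's inequality, the two trajectories satisfy

$$\|x(t)-x'(t)\|+\max_k\|u_k-u_k'\|\le De^{Lt}.$$

Let $\chi,\chi'$ be the responses of the two linearizations to the same input variation of norm at most one. Then $\|\chi'(t)\|+1\le e^{Lt}$, and so

$$\|\dot\chi-\dot\chi'\|\le L\|\chi-\chi'\|+LDe^{2Lt}.$$

This gives $\|\chi(t)-\chi'(t)\|\le De^{Lt}(e^{Lt}-1)\le\ell D$, which proves the claim for $G$ and hence for $s$. The other two terms in (5b) change by at most $L_he^{L\sigma}D$ and $D$. ∎

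The factor $s$ in (5c) makes the cost of a repair independent of how weak the controllability is.

**Lemma 3.** Let $|c|\le\sigma$, $q\in\mathbb R^n$ and $d:=\|q-E(y,c)\|$. If $\kappa d\le\nu(y,c)$, then there is a maneuver $c'$ with the same durations such that

$$E(y,c')=q,\qquad\nu(y,c')\ge\nu(y,c)-\kappa d.$$

Moreover, $c'=c$ or $\nu(y,c')>0$.

*Proof.* For $d=0$, take $c'=c$. Otherwise $s\ge\mu>0$, where $s,\mu,\nu,G$ are evaluated at $(y,c)$. Put $\eta=2d/s$. By (4),

$$\ell\eta\le\mu/2\le s/2.\tag{6}$$

In particular, the closed ball of radius $\eta$ around the tuple $v^0$ of values of $c$ lies in $\mathcal U^N$.

Regard $E$ as a function of the values. Given $v^j$, let $d_j=\|q-E(v^j)\|$ and choose $v^{j+1}$ with

$$G(v^{j+1}-v^j)=q-E(v^j),\qquad\|v^{j+1}-v^j\|\le d_j/s.$$

Suppose that $d_i\le2^{-i}d$ for all $i\le j$. Then $v^j$ and $v^{j+1}$ lie in the ball above. Lemma 2 and (6) give

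$$d_{j+1}=\|E(v^{j+1})-E(v^j)-G(v^{j+1}-v^j)\|\le\ell\eta\,d_j/s\le d_j/2.$$

By induction, the iterates converge within the ball to the values of a maneuver $c'$ with $E(y,c')=q$. By Lemma 2,

$$\nu(y,c')\ge(s-\ell\eta)(\mu-\ell\eta)\ge\nu-2s\ell\eta=\nu-4\ell d\ge\nu-\kappa d.$$

Both factors in the product are positive by (6). ∎

### C. Construction of a CBF

Let $T\ge\sigma$ and let $M\ge1$ be an integer. A prediction consists of an approach $a$ and a loop $wc$, whose last part $c$ serves for the repair. We call $(a,w,c)$ *admissible* if

$$a\in\mathcal W_{2M},\quad w,c\in\mathcal W_M,\quad|a|\le T,\quad|c|\le\sigma\le|w|+|c|\le T.\tag{7}$$

Let $x(t)=\varphi(t;x_0,awc)$, and put $\vartheta=|a|$, $t_c=\vartheta+|w|$ and $t_f=t_c+|c|\le2T$. Define

$$J(x_0;a,w,c):=\min\Big\{\min_{t\in[0,t_f]}h(x(t)),\ \ \nu(x(t_c),c)-\kappa\|x(t_f)-x(\vartheta)\|\Big\},\tag{8a}$$

$$H_{T,M}(x_0):=\max_{(a,w,c)\text{ admissible}}J(x_0;a,w,c).\tag{8b}$$

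The first term in (8a) is the objective of (3), and the second replaces the set $\mathcal F$. We call a prediction *closed* if $x(t_f)=x(\vartheta)$, and we write $\mathcal S_{T,M}:=\{x\mid H_{T,M}(x)\ge0\}$.

**Theorem 4.** Let Ass. 1 and (4) hold. For all $T\ge\sigma>0$ and $M\ge1$:

(i) The maximum in (8b) is attained for every $x_0\in\mathbb R^n$. The function $H_{T,M}$ has Lipschitz constant $3\kappa e^{2LT}$, satisfies $H_{T,M}\le h$, and is nondecreasing in $T$ and $M$.

(ii) For every $x_0\in\mathcal S_{T,M}$, there is a piecewise constant input $\boldsymbol u$ with
$$H_{T,M}(\varphi(t;x_0,\boldsymbol u))\ge H_{T,M}(x_0)\quad\text{for all }t\ge0.$$
In particular, $\mathcal S_{T,M}$ is a control-invariant subset of $\mathcal H$.

(iii) For every $x_0\in\mathcal S_{T,M}$, there is $u\in\mathcal U$ with $dH_{T,M}(x_0;f(x_0,u))\ge0$. Hence $H_{T,M}$, and $H_{T,M}-\delta$ for any $\delta\ge0$, is a CBF with every class $\mathcal K$ function $\alpha$.

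*Proof.* *Step 1: Regularity.* The admissible triples form a nonempty compact set that does not depend on $x_0$. Since $J$ is continuous, the maximum is attained.

For a fixed triple, each $x(t)$ is $e^{2LT}$-Lipschitz in $x_0$. By Lemma 2, $\nu$ is $2\ell$-Lipschitz in its first argument. Thus $J$ has Lipschitz constant

$$\max\{L_h,\,2\ell+2\kappa\}\,e^{2LT}\le3\kappa e^{2LT}$$

in $x_0$, and so has the maximum. Taking $t=0$ in (8a) gives $H_{T,M}\le h$. Increasing $T$ or $M$ enlarges the admissible set and leaves $J$ unchanged.

*Step 2: On $\mathcal S_{T,M}$, some optimal prediction is closed.* Let $(a,w,c)$ be optimal at $x_0$, with value $J\ge0$. Then

$$\kappa\|x(t_f)-x(\vartheta)\|\le\nu(x(t_c),c).$$

Apply Lemma 3 with $y=x(t_c)$ and $q=x(\vartheta)$. The triple $(a,w,c')$ is admissible and closed, and $\nu(y,c')\ge J$. Its trajectory is unchanged up to $t_c$. After $t_c$, it is either unchanged or satisfies $h\ge\nu(y,c')\ge J$. Hence $(a,w,c')$ is optimal as well.

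*Step 3: Invariance.* Take a closed optimal triple $(a,w,c)$, and let $\boldsymbol u=a(wc)(wc)\cdots$. As $|wc|\ge\sigma$, this input is defined for all $t\ge0$ and has finitely many switches on bounded intervals.

For $t\le\vartheta$, let $a_t$ be the part of $a$ that remains at time $t$. For $t>\vartheta$, let it be the remaining part of the current copy of $wc$. In both cases $a_t\in\mathcal W_{2M}$, $|a_t|\le T$, and $a_t$ steers $\varphi(t;x_0,\boldsymbol u)$ to $x(\vartheta)$.

Thus $(a_t,w,c)$ is an admissible closed prediction from $\varphi(t;x_0,\boldsymbol u)$. It has the same closing margin as the original prediction and visits only states of that prediction. Its value is therefore at least $H_{T,M}(x_0)$, which proves (ii).

*Step 4: Barrier inequality.* The input $\boldsymbol u$ has a constant value $u$ on some interval $[0,t')$ with $t'>0$. Hence $\varphi(t;x_0,\boldsymbol u)=x_0+tf(x_0,u)+o(t)$. By (ii) and Lipschitz continuity,

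$$H_{T,M}(x_0+tf(x_0,u))\ge H_{T,M}(x_0)-o(t),$$

which proves (iii). ∎

*Remark 1.* If $f$ and $h$ are $2\pi$-periodic in some coordinates, we measure the gap in (8a) modulo $2\pi$ and understand compactness in the quotient space. The proofs are unchanged, with Lemma 3 applied to the representative of the target that is nearest to the endpoint.

Thm. 4 does not exclude that $\mathcal S_{T,M}$ is empty, so we turn to lower bounds on $H_{T,M}$. In [1], equilibria and periodic solutions are suggested as a source of sets $\mathcal F$. If these have a positive closing margin, (8) recovers the values of (3) up to that margin without being given $\mathcal F$.

**Proposition 5.** Let $\nu_0>0$. Suppose that each $q\in\mathcal F$ is returned to itself by a maneuver $wc$ with $|c|\le\sigma\le|wc|\le T$, with $h\ge\nu_0$ along the way and $\nu(E(q,w),c)\ge\nu_0$. Then, for every $x_0$,

$$\lim_{M\to\infty}H_{T,M}(x_0)\ge\min\{H_T^{\mathcal F}(x_0),\nu_0\}.$$

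*Proof.* Take a trajectory $z$ that is feasible in (3), and stop it at $q=z(\vartheta)\in\mathcal F$. By Lemma 1, it is a uniform limit of trajectories of maneuvers $a_N$ of duration $\vartheta$. Let $wc$ be the loop at $q$. By continuity,

$$\liminf_{N\to\infty}J(x_0;a_N,w,c)\ge\min\Big\{\min_{t\in[0,\vartheta]}h(z(t)),\ \nu_0\Big\}.$$

Each of these triples is admissible for large $M$. Now take the supremum over $z$. ∎

### D. Size of the Safe Set

**Definition 2.** A state $x_0$ is *robustly viable* if there are a compact set $\mathcal V$ and an open set $\mathcal O\supseteq\mathcal V$ such that $x_0$ can be steered into $\mathcal V$, and every point of $\mathcal O$ can be steered into $\mathcal V$ in some time $t\ge1$. In both cases, $h>0$ is required along the way.

The set $\mathcal V$ need not be known or invariant. By concatenation, the bound $1$ may be replaced by any positive number.

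To motivate the name, suppose that a controller keeps the state bounded and $h$ positive despite arbitrary displacements of size at most $\eta$ at the integer times. Then Def. 2 holds. Take for $\mathcal V$ the closure of the set of states that can occur just before a displacement, and for $\mathcal O$ its open $\eta$-neighborhood.

**Assumption 2.** For every $y$ with $h(y)>0$, there are maneuvers $c$ of arbitrarily short duration, with values in the interior of $\mathcal U$, for which $G(y,c)$ has rank $n$.

**Theorem 6.** Every state with $H_{T,M}>0$ is robustly viable. If Ass. 2 holds, then $H_{T,M}>0$ on any given compact set of robustly viable states for all sufficiently large $T$ and $M$.

*Proof.* Let $H_{T,M}(x_0)>0$. Take a closed optimal triple $(a,w,c)$ and put $q=x(\vartheta)$. The approach steers $x_0$ to $q$ with $h>0$. For all $y$ near $q$, continuity shows that $h>0$ along $wc$ from $y$ and that

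$$\kappa\|E(y,wc)-q\|<\nu(E(y,w),c).$$

By Lemma 3, such $y$ can be steered exactly to $q$, in time $|wc|\ge\sigma$ and with $h>0$. Thus Def. 2 holds with $\mathcal V=\{q\}$.

Conversely, let $x_0$ be robustly viable, and note that $h>0$ on $\mathcal O$. For each $y\in\mathcal V$, Ass. 2 gives a maneuver $c$ with $|c|\le\sigma$ whose trajectory stays in $\mathcal O$ and has $\nu(y,c)>0$. By continuity and compactness, there are $\nu_0>0$ and a bounded open set $\mathcal O'\supseteq\mathcal V$ such that each $y\in\mathcal O'$ has a maneuver $c$ with

$$|c|\le\sigma,\qquad\nu(y,c)\ge\nu_0,\qquad E(y,c)\in\mathcal O.\tag{9}$$

By Def. 2 and Lemma 1, some maneuver $w_0$ steers $x_0$ into $\mathcal O'$ with $h>0$. The same holds for every point of $\mathcal O$, with a maneuver of duration at least $\sigma$. Alternating these maneuvers with those in (9) gives an infinite input $w_0c_0w_1c_1\cdots$ along which $h>0$.

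The states $q_j$ at the ends of the maneuvers $c_j$ form a bounded sequence. Hence $\kappa\|q_i-q_j\|<\nu_0$ for some $i<j$. The triple

$$a=w_0c_0\cdots w_ic_i,\qquad w=w_{i+1}c_{i+1}\cdots w_j,\qquad c=c_j$$

has $J>0$ and is admissible for large $T$ and $M$. Finally, the sets $\{H_{T,M}>0\}$ are open and increase with $T$ and $M$, which gives the claim for compact sets. ∎

Ass. 2 can be replaced by the Lie-rank condition if the repair may also change switching times. To allow this, consider

$$\dot x=\rho f(x,u),\qquad(u,\rho)\in\mathcal U\times[\tfrac12,\tfrac32].\tag{10}$$

We use Krener's theorem in the following form [16], [17, Sec. 4.2]. Let the Lie algebra generated by a family of $C^\infty$ vector fields have rank $n$ at $y$. Then, for every $t>0$, there are members $X_1,\dots,X_n$ and a point of $(0,t)^n$ at which the map $\tau\mapsto e^{\tau_nX_n}\circ\cdots\circ e^{\tau_1X_1}(y)$ has rank $n$.

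**Corollary 7.** Let $f$ be bounded and $C^\infty$. Suppose that the fields $f(\cdot,u)$, $u\in\operatorname{int}\mathcal U$, generate a Lie algebra of rank $n$ wherever $h>0$. Then the function (8) constructed for (10) is a Lipschitz CBF for (1). Both conclusions of Thm. 6 hold for it, with robust viability referring to (1).

*Proof.* After a cut-off in $\rho$, system (10) satisfies Ass. 1 with a larger $L$. Systems (1) and (10) have the same trajectories up to a change of time, and hence the same robustly viable states. The Dini derivative is positively homogeneous in the direction, so Thm. 4(iii) carries over from (10) to (1).

When all $\rho_k=1$, we have $\partial E/\partial\rho_k=\tau_k\,\partial E/\partial\tau_k$. Krener's theorem thus gives Ass. 2 for (10), and Thm. 6 applies. ∎

### E. Practical Computation of a CBF

Problem (8) has finitely many variables and no state constraints, and it can be solved separately at each state. The closing margin requires the linearization along $c$ only. The approach and the rest of the loop may saturate the input. The weight $\kappa$ depends on neither $T$ nor $M$. By Step 2 of the proof of Thm. 4, all $\kappa\ge4\ell$ give the same set $\mathcal S_{T,M}$ and the same values on it.

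Like (3), the problem is nonconvex, and Thm. 4 concerns its global optimum. Optimality is not needed for use in MPC. The arguments of Steps 2 and 3 turn any admissible triple with $J\ge0$ into a closed one, all of whose time shifts satisfy $J\ge0$. The constraint $J\ge0$ is therefore recursively feasible if the repaired input is applied.

## IV. Time Horizon

### A. A Sufficient Horizon

For $\varepsilon\ge0$, let $\mathcal X_\varepsilon$ be the set of states from which some input keeps $h(x(t))\ge\varepsilon$ and $g(u(t))\ge\varepsilon$ for all $t\ge0$. Thus $\mathcal X_0$ is the viability kernel.

**Assumption 3.** The set $\mathcal H$ is compact, and there is $s_0\in(0,1]$ such that

$$\int_0^\sigma\|B(t)^\top\Phi(\sigma,t)^\top p\|\,dt\ge2s_0\quad\text{for all }\|p\|=1\tag{11}$$

along every maneuver of duration $\sigma$ whose trajectory stays in $\mathcal H$.

Since the integrand is bounded, (11) amounts to uniform positive definiteness of the controllability Gramians. It holds for every controllable linear system and for the vehicle in Sec. V. It does not imply that the constrained system can reach any prescribed set.

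**Theorem 8.** Let Ass. 3 hold. There is a constant $C\ge1$, depending only on $n,\sigma,L,L_h,\kappa,s_0$ and on upper bounds for $\operatorname{diam}\mathcal H$ and $\max_{\mathcal H\times\mathcal U}\|f\|$, with the following property. If $0<\varepsilon\le s_0$, $T\ge C\varepsilon^{-n}$ and $M\ge C\varepsilon^{-n-1}$, then

$$H_{T,M}(x_0)\ge s_0\varepsilon/8\quad\text{for all }x_0\in\mathcal X_\varepsilon.$$

In particular, $\mathcal X_\varepsilon\subseteq\{H_{T,M}>0\}\subseteq\mathcal S_{T,M}\subseteq\mathcal X_0$.

*Proof.* Let $z$ be a trajectory from $x_0$ with margin $\varepsilon$, and put $z_j=z(j\sigma)$. The constant $F=e^{L\sigma}\max_{\mathcal H\times\mathcal U}\|f\|$ bounds $\|f\|$ along all trajectories of duration $\sigma$ that start in $\mathcal H$. Put $C_1=2Fe^{L\sigma}$ and $C_2=L(F+L)e^{L\sigma}$. Choose $N=O(\varepsilon^{-1})$ such that $\Delta=\sigma/N$ satisfies

$$\kappa C_1\Delta\le s_0\varepsilon/4,\qquad C_2\sigma\Delta\le s_0.\tag{12}$$

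*Step 1: Maneuvers from $z_j$ to $z_{j+1}$.* Apply Lemma 1 on $[j\sigma,(j+1)\sigma]$ with $\mathcal U'=\{g\ge\varepsilon\}$. This gives $\hat c_j\in\mathcal W_{(n+1)N}$ whose trajectory from $z_j$ stays within $C_1\Delta$ of $z$. Since $\kappa\ge L_h$, (12) shows that $h\ge\varepsilon/2$ along it.

For a unit vector $p$, the function $B(t)^\top\Phi(\sigma,t)^\top p$ is $C_2$-Lipschitz on each piece of $\hat c_j$. It thus differs from its mean over the piece by at most $C_2\Delta$. With (11) and (12),

$$\sum_k\|G_k^\top p\|\ge2s_0-C_2\sigma\Delta\ge s_0.\tag{13}$$

Hence $\nu(z_j,\hat c_j)\ge s_0\varepsilon/2$. By (12) and Lemma 3, there is a maneuver $c_j$ with the same durations such that

$$E(z_j,c_j)=z_{j+1},\qquad\nu(z_j,c_j)\ge s_0\varepsilon/4.$$

In particular, $h\ge s_0\varepsilon/4$ along $c_j$.

*Step 2: An approximate loop.* Cover $\mathcal H$ by $P=O(\varepsilon^{-n})$ sets of diameter at most $s_0\varepsilon/(8\kappa)$. Two of the points $z_0,\dots,z_P$, say $z_i$ and $z_j$ with $i<j$, lie in the same set. Take

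$$a=c_0\cdots c_{i-1},\qquad w=c_i\cdots c_{j-2},\qquad c=c_{j-1},$$

where an empty concatenation has duration zero. This triple is admissible if $T\ge P\sigma$ and $M\ge(n+1)NP$. Its value is at least $s_0\varepsilon/4-s_0\varepsilon/8$. ∎

For almost every tightening of the constraints, Thm. 8 also bounds the part of the viability kernel that is missed.

**Corollary 9.** Let Ass. 3 hold. For $0<\lambda<\max g$, let $H_T^\lambda$ be the function (8) for the constraint function $h-\lambda$, the input set $\{g\ge\lambda\}$ and $M=\lceil T^{1+1/n}\rceil$. The viability kernel of this problem is $\mathcal X_\lambda$. For almost every such $\lambda$,

$$\operatorname{vol}\big(\mathcal X_\lambda\setminus\{H_T^\lambda>0\}\big)=O(T^{-1/n})\quad\text{as }T\to\infty,$$

with a constant that may depend on $\lambda$.

*Proof.* The tightened problem satisfies Ass. 1 and 3. A trajectory with margin $\lambda+\varepsilon$ in the original problem has margin $\varepsilon$ in the tightened one. For large $T$, Thm. 8 with $\varepsilon=(C/T)^{1/n}$ therefore gives

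$$\mathcal X_{\lambda+\varepsilon}\subseteq\{H_T^\lambda>0\}\subseteq\mathcal X_\lambda.$$

The middle set is open, so the missed volume is at most $\operatorname{vol}\mathcal X_\lambda-\operatorname{vol}\mathcal X_{\lambda+\varepsilon}$. This is $O(\varepsilon)$ wherever the bounded monotone function $\lambda\mapsto\operatorname{vol}\mathcal X_\lambda$ is differentiable, which is almost everywhere. ∎

### B. A Necessary Horizon

The order $\varepsilon^{-n}$ cannot be improved by another terminal condition that inspects the constraint only along safe predictions.

**Definition 3.** Fix the dynamics. A *safety test with horizon $T$* accepts or rejects each pair $(h,x_0)$, with $h$ 1-Lipschitz, subject to two rules.

(a) If $(h,x_0)$ is accepted, then $x_0$ is viable for $h$.

(b) If $(h,x_0)$ is accepted, then so is $(\tilde h,x_0)$ for every 1-Lipschitz $\tilde h$ that agrees with $h$ on all states reachable from $x_0$ within time $T$ without leaving $\{h\ge0\}$.

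The condition $H_{T,M}(x_0)\ge0$ is a safety test with horizon $2T$. Indeed, a prediction with $J\ge0$ stays in $\mathcal H$, and $J$ involves $h$ only along this prediction.

**Theorem 10.** Let $n\ge2$, let $k\ge8$ be an integer, and put $\varepsilon=1/(10k)$. Consider

$$\dot x=4\varepsilon\,(-x_2,x_1,0,\dots,0)^\top+u,\qquad\|u\|\le2\varepsilon.\tag{14}$$

There are a 1-Lipschitz $h$ and a state $x_0\in\mathcal X_\varepsilon$ such that every safety test with horizon $T\le\frac12 10^{1-n}\varepsilon^{-n}$ rejects $(h,x_0)$. Ass. 1 and 3 hold with $\sigma=L=L_h=1$ and $s_0=\frac12$. Both $\operatorname{diam}\mathcal H$ and $\max_{\mathcal H\times\mathcal U}\|f\|$ are bounded independently of $k$.

*Proof.* *Step 1: A long corridor.* Describe $x$ by the polar angle $\theta$ of $(x_1,x_2)$ and by

$$y(x)=\Big(\sqrt{x_1^2+x_2^2},\,x_3,\dots,x_n\Big)\in\mathbb R^{n-1}.$$

The grid of mesh $1/k$ in $[2,3]^{n-1}$ has a path that visits every vertex once, obtained by traversing the rows in alternating directions. It has $K=(k+1)^{n-1}-1\ge k^{n-1}$ edges. Let $\Gamma(\xi)$, $\xi\in[0,K]$, run through it at one edge per unit of $\xi$, and put $\Gamma(\xi)=\Gamma(K)$ for $\xi>K$.

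Edges without a common vertex are at least $1/k$ apart. On equal or consecutive edges, the distance of two points is at least $1/\sqrt2$ times their distance along the path. Hence

$$\|\Gamma(\xi)-\Gamma(\xi')\|\ge\tfrac1{2k}=5\varepsilon\quad\text{if }\xi\in[0,K-1],\ \xi'\ge0,\ |\xi-\xi'|\ge1.\tag{15}$$

Let $\gamma(\xi)$ be the point with $y=\Gamma(\xi)$ and $\theta=2\pi\xi$. Put $x_0=\gamma(1)$ and

$$h(x)=\varepsilon-\operatorname{dist}\big(x,\gamma([1,\infty))\big),\qquad\tilde h(x)=\varepsilon-\operatorname{dist}\big(x,\gamma([1,K-2])\big).$$

Both curves have compact images, bounded independently of $k$. Since $B=I$ and $\Phi$ is orthogonal, the claims about Ass. 1 and 3 and the bounds follow.

The curve $t\mapsto\gamma(1+2\varepsilon t/\pi)$ solves (14) with $\|u\|\le2\varepsilon/(\pi k)\le\varepsilon$, and $h=\varepsilon$ along it. Thus $x_0\in\mathcal X_\varepsilon$.

*Step 2: Safe trajectories follow the corridor.* Let $x(t)$ start at $x_0$ and stay in $\mathcal H$. Then $x_1^2+x_2^2\ge1$, so $|\dot\theta-4\varepsilon|\le2\varepsilon$. Lift the angle continuously and put $\xi(t)=\theta(t)/(2\pi)$, with $\xi(0)=1$. Then

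$$\varepsilon/\pi\le\dot\xi\le\varepsilon.\tag{16}$$

We claim that, as long as $\xi(t)\le K-1$,

$$\xi^*\ge1\ \text{ and }\ \|x(t)-\gamma(\xi^*)\|\le\varepsilon\quad\Longrightarrow\quad|\xi^*-\xi(t)|\le\varepsilon.\tag{17}$$

At every time, some $\xi^*$ satisfies the left-hand side. For any such $\xi^*$, the two polar angles differ by at most $\arcsin(\varepsilon/2)\le\varepsilon$ modulo $2\pi$. Hence $|\xi^*-\xi(t)-j|\le\varepsilon$ for an integer $j$. As $y$ and $\Gamma$ are 1-Lipschitz,

$$\|y(x(t))-\Gamma(\xi(t)+j)\|\le2\varepsilon.$$

By (15), the quantity $\|y(x(t))-\Gamma(\xi(t))\|$ is at most $2\varepsilon$ if $j=0$ and at least $3\varepsilon$ otherwise. It is continuous in $t$ and vanishes at $t=0$. Therefore $j=0$ throughout, which proves (17).

*Step 3: The test cannot see the dead end.* We have $T\le k^{n-1}/(2\varepsilon)\le(K-4)/\varepsilon$, so (16) gives $\xi(t)\le K-3$ for $t\le T$. By (17), $h$ and $\tilde h$ agree on all states reachable within time $T$ without leaving $\mathcal H$.

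Suppose that a trajectory from $x_0$ keeps $\tilde h\ge0$ forever. Since $\tilde h\le h$, it stays in $\mathcal H$, and by (16) it reaches $\xi=K-1$. At that time (17) gives $\tilde h<0$, a contradiction. Thus $x_0$ is not viable for $\tilde h$. Rule (a) forces rejection of $(\tilde h,x_0)$, and rule (b) then forces rejection of $(h,x_0)$. ∎

*Remark 2.* The instances in Thm. 10 vary with $\varepsilon$, but they share one constant $C$ in Thm. 8. The two theorems thus determine the worst-case order over this class. A particular system may need a much shorter horizon, as in Prop. 5.

## V. Application to the Bicycle Model

The vehicle in [1] has position $(x,y)$, heading $\psi$ modulo $2\pi$, wheelbase $L_w$ and dynamics

$$\dot x=v\cos(\psi+\beta),\qquad\dot y=v\sin(\psi+\beta),\qquad\dot\psi=\frac{v\cos\beta\tan\zeta}{L_w},$$

where $\tan\beta=\frac12\tan\zeta$. The inputs satisfy $v\in[v_{\min},v_{\max}]$ and $|\zeta|\le\zeta_{\max}$, with $0<v_{\min}<v_{\max}$ and $0<\zeta_{\max}<\pi/2$. Ass. 1 holds after a cut-off in the inputs.

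To verify (11), let $e(\psi)=(\cos\psi,\sin\psi)$ and pass to the rear axle $R=(x,y)-\frac{L_w}2e(\psi)$. Then $\dot R=v_re(\psi)$ and $\dot\psi=\omega$, where $v_r=v\cos\beta$ is bounded away from zero. The changes of state and input coordinates have bounded Jacobians with bounded inverses, so it suffices to check (11) in the new coordinates. The adjoint $(p_R,p_\psi)=\Phi(\sigma,t)^\top p$ satisfies

$$\dot p_R=0,\qquad\dot p_\psi=-v_r\,p_R^\top e'(\psi),$$

and the integrand in (11) is $\|(p_R^\top e(\psi),\,p_\psi)\|$.

Suppose that the integrals tend to zero along a sequence of trajectories and unit vectors $p$. Along a subsequence, the headings and adjoints converge uniformly and the speeds converge weakly. In the limit, $p_R^\top e(\psi)=0$ and $p_\psi=0$. The adjoint equation then gives $p_R^\top e'(\psi)=0$, so $p=0$, a contradiction. Thus, for each $\sigma>0$, (11) holds along all trajectories with some $s_0>0$. Finely subdividing a constant interior input, as in (13), also gives Ass. 2.

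For the circular obstacle of [1], $h$ is the signed distance to the obstacle and $\mathcal F=\{h\ge\delta+2r\}$, where $r$ is the minimal turning radius. From every point of $\mathcal F$, one constant interior input drives a circle of radius at most $r+\delta/4$, on which $h\ge\delta/2$. Prop. 5 therefore applies, with some $\nu_0>0$, when the period of this circle lies in $[\sigma,T]$.

Thm. 6 and Thm. 8 apply to every Lipschitz constraint with a bounded workspace. This includes closed tracks narrower than $2r$, in which the turning-circle argument yields no set $\mathcal F$.

## VI. Conclusion

For dynamics with a bounded Lipschitz Jacobian and a compact input set, finite-horizon predictions yield a Lipschitz CBF without a terminal set, a reachability hypothesis or an assumption on the value function. Controllability enters only when the size of the safe set is estimated. A rank condition ensures that all robustly viable states are eventually covered. For compact constraints and uniformly controllable linearizations, a horizon of order $\varepsilon^{-n}$ covers the states that are viable with margin $\varepsilon$. For $n\ge2$, no safety test in the sense of Def. 3 achieves a better worst-case order.
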